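# A SHARP THRESHOLD FOR NONPARAMETRIC TRUNCATED REGRESSION WITH NEARLY EXPONENTIAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a truncated regression, $y=m(x)+u$ is recorded only when it is positive. If the error density $f$ has an exponential tail, the data say nothing about $m$. We determine how far from exponential $f$ must be. Let the regressors have a density bounded above and below on $[0,1]^d$, and let $m$ and $f$ have Hölder smoothness $s\ge2$ and $\beta>1/2$. On a fixed interval that is never truncated, let $f$ be bounded away from zero and at $L^2$ distance at least $\varepsilon$ from every exponential function, where $\varepsilon$ is small. The critical distance is $n^{-\beta/(2\beta+\kappa)}$, with $\kappa=\max\{d/s,(1+d/s)/2\}$. Below a small multiple of it, no procedure can tell uniformly whether $m$ is increasing or decreasing. Above a large multiple, the minimax uniform rate for $m-m(0)$ is $[\log n/(n\varepsilon^2)]^{s/(2s+d)}$. When $f$ is known, the same holds with $\kappa=d/s$. Not knowing $f$ therefore raises the order of the threshold exactly when $s>d$.

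JEL Codes: C14, C24, C13

Keywords: Truncated Regression, Weak Identification, Minimax Rate, Adaptation

## 1 Introduction

Let $Y^*=m(X)+u$, where $X$ is a $d$ vector of regressors and $u$ is an independent error with density $f$. A unit enters the sample only if $Y^*>0$, and neither $m$ nor $f$ is known. Such samples arise when firms or insurance claims are listed only above a size limit. Sizes are often nearly Pareto, so their logarithms have nearly exponential tails.

Lewbel and Linton (2002) recover $m$ and its derivatives from the first two conditional moments of the recorded outcome, at the rates of ordinary nonparametric regression. Their formulas divide by the difference between the squared conditional mean and the conditional variance. That difference is zero for an exponential tail. No other method works in that case, because the recorded outcome is then independent of $X$.

This paper asks how much any estimator can achieve near that case. Let $\varepsilon$ be a lower bound on the distance of $f$ from the exponential functions. Under the smoothness and boundedness conditions of Section 2, the minimax uniform error for $m-m(0)$ is of order

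$$
1\quad\text{if }\varepsilon\le c\,\varepsilon_n,\qquad\qquad
\Big(\frac{\log n}{n\varepsilon^2}\Big)^{s/(2s+d)}\quad\text{if }C\varepsilon_n\le\varepsilon\le c,
$$

where $\varepsilon_n=n^{-\beta/(2\beta+\kappa)}$ and $\kappa=\max\{d/s,(1+d/s)/2\}$. The second expression is Stone's (1982) rate for an effective sample size $n\varepsilon^2$. Estimation breaks down while this effective size is still a positive power of $n$, so a constant factor in $\varepsilon$ separates a polynomial rate from inconsistency.

If $f$ is known, the result holds with $\kappa=d/s$. Thus, for $s>d$, there is a range of $\varepsilon$ in which $m-m(0)$ can be estimated at a polynomial rate when $f$ is known, but not uniformly consistently when $f$ is unknown.

A rough count explains the exponent. A departure of size $\varepsilon$ can oscillate $N\asymp\varepsilon^{-1/\beta}$ times. To see it one must align the observations to within $1/N$, which takes $K\asymp N^{d/s}$ parameters for $m$. So $n\varepsilon^2$ must exceed $K$. If the pattern is unknown, each alignment is judged by a statistic with $N$ degrees of freedom, and $n\varepsilon^2$ must also exceed $\sqrt{NK}$.

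The count leaves two difficulties. The lower bound must turn misalignments of size $1/N$ into errors of constant size. The upper bound must exclude fits that slip by whole periods of the oscillation.

Semiparametric estimators for truncated regression include Honoré and Powell (1994) and Chen and Zhou (2012). The closest work is Chen (2010), who weakens the conditions of Lewbel and Linton to nonperiodicity of the error hazard and gives an asymptotically normal estimator. Chen, Lu, Zhou and Zhou (2018) add heteroscedasticity. These results hold the error distribution fixed, and we know of no earlier minimax analysis of the model near the exponential case.

Letting the strength of identification drift with $n$ follows Staiger and Stock (1997). Minimax results of this kind have been obtained by Song (2026) for Gaussian selection models and by Han, Lane and Sokullu (2026) for nonparametric instrumental variables. In the latter, consistency survives until the strength falls to $n^{-1/2}$. Romanov, Bendory and Ordentlich (2021) compare known and unknown patterns in a Gaussian alignment model with independent shifts.

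## 2 The Truncated Regression Model

Let $\mathcal X=[0,1]^d$. The norm $\|g\|_{C^t}$ is the largest of the sup norms of the derivatives of order less than $t$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of those of order $\lceil t\rceil-1$. Fix $s\ge2$, $\beta>1/2$, $B>0$, $u_0>B$ and $L$, and put $J=[u_0,u_0+1]$.

**Assumption A1.** *The data $(X_i,Y_i)$, $i\le n$, are independent draws of $(X,Y^*)$ given $Y^*>0$, where $Y^*=m(X)+u$ and $u$ is independent of $X$.*

*(a) $\|m\|_{C^s}\le B$ on $\mathcal X$.*

*(b) The density $f$ of $u$ has mean zero, $\|f\|_{C^\beta}\le L$, and $f\ge1/L$ on $J$.*

*(c) The density $p$ of $X_i$ is supported on $\mathcal X$ and satisfies $1/L\le p\le L$ there.*

Errors in $J$ are never truncated. An observation has density

$$
\pi(x)f(y-m(x)),\quad y>0,\qquad \pi(x)=\frac{p(x)}{\int_{-m(x)}^\infty f}\in[1/L,L^2].\tag{1}
$$

The left tail of $f$ is never seen, so the level of $m$ is not identified in general. We therefore estimate $m^\circ=m-m(0)$. Define

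$$
\mathfrak d(f)=\inf_{A,\lambda\in\mathbb R}\Big(\int_J[f(u)-Ae^{-\lambda u}]^2du\Big)^{1/2}.
$$

Let $\Theta$ be the set of $\theta=(m,f,p)$ satisfying A1, and let $\Theta(\varepsilon)$ be the subset with $\mathfrak d(f)\ge\varepsilon$. Put

$$
\kappa_0=\frac ds,\qquad \kappa=\max\Big\{\kappa_0,\frac{1+\kappa_0}2\Big\},\qquad
\varepsilon_n^0=n^{-\beta/(2\beta+\kappa_0)},\qquad \varepsilon_n=n^{-\beta/(2\beta+\kappa)},
$$

$$
r=r_n(\varepsilon)=\Big(\frac{\log n}{n\varepsilon^2}\Big)^{s/(2s+d)}.
$$

Throughout, $\varepsilon$ may depend on $n$, and $n$ is large. The positive constants $c,C$ depend only on $d$ and the constants in A1, and may change from line to line.

### 2.1 Nearly Exponential Densities

Let $\lambda=1/(2B)$. Fix a smooth mean zero density $f_*$ that is a positive multiple of $e^{-\lambda u}$ on $[-B,\infty)$ and vanishes far to the left. One exists because the exponential part has mean $B>0$. We take $L\ge1$ large enough that $\|f_*\|_{C^\beta}\le L/2$ and $f_*\ge2/L$ on $J$.

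Let $\varphi\ne0$ be smooth with compact support in $(0,1)$. For an integer $N\ge1$, signs $\sigma\in\{\pm1\}^N$ and $\alpha>0$, define

$$
\varphi_N=\Big(\frac d{dz}-\frac\lambda N\Big)^2\varphi^{(d)},\qquad g_j(u)=\varphi_N(N(u-u_0)-j),
$$

$$
g_\sigma=\sum_{j=0}^{N-1}\sigma_jg_j,\qquad f_\sigma=f_*(1+\alpha g_\sigma).
$$

**Lemma 1.** *If $\alpha N^\beta\le c$, then $f_\sigma$ satisfies A1(b) and $\mathfrak d(f_\sigma)\ge c\alpha$. For $m$ satisfying A1(a), the density of $Y_i$ given $X_i=x$ is*

$$
\lambda e^{-\lambda y}[1+\alpha g_\sigma(y-m(x))],\qquad y>0.\tag{2}
$$

PROOF. The function $e^{-\lambda u}g_j(u)$ is the second derivative of a smooth function supported in $J$. Hence the perturbation changes neither the total mass, the mean, nor the mass of $(-m(x),\infty)$. This gives (2). It also gives A1(b), since the perturbation has $C^\beta$ norm at most $C\alpha N^\beta$.

The ratio of any exponential function to $f_*$ is monotone on $J$. The functions $\varphi_N$ and their limit are nonzero and vanish near both ends of $[0,1]$. So their $L^2$ distances from the monotone functions are bounded below. Summing over the $N$ cells gives $\mathfrak d(f_\sigma)\ge c\alpha$. ■

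## 3 Lower Bounds

### 3.1 Failure of Consistency

Let $P_*$ be the law under which $X$ is uniform and $Y$ is an independent exponential variable with rate $\lambda$.

**Theorem 1.** *There is $c>0$ with the following properties.*

*(a) If $\varepsilon\le c\varepsilon_n$, there are two priors on $\Theta(\varepsilon)$, with $p\equiv1$, under which $m$ is within $o(1)$ of $Bx_1/2$ and of $-Bx_1/2$, respectively, in $C^1$ norm. Under each, the total variation distance between the law of the sample and $P_*^n$ tends to zero. Consequently*

$$
\liminf_n\ \inf_{\hat m}\ \sup_{\Theta(\varepsilon)}\Pr(\|\hat m-m^\circ\|_\infty\ge B/3)\ge1/2 .
$$

*(b) If $\varepsilon\le c\varepsilon_n^0$, the same is true with $f$ fixed at one known density, which depends on $n$.*

PROOF. We use the second moment method for mixtures (see Ingster and Suslina 2003). If $s\le d$, then (a) follows from (b), so in (a) assume $s>d$. Let $\kappa'=\kappa$ in (a) and $\kappa'=\kappa_0$ in (b). Take a power of two $N\asymp n^{1/(2\beta+\kappa')}$, an integer $k$ with $2^{ks}\asymp N$, and

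$$
\alpha=c_1N^{-\beta},\qquad \mathcal E=n\alpha^2\asymp c_1^2N^{\kappa'},\qquad K=2^{kd}\asymp N^{d/s}.
$$

Here $c_1$ is small, and the constants below do not depend on it. By Lemma 1, $\mathfrak d(f_\sigma)\ge cc_1n^{-\beta/(2\beta+\kappa')}$.

*Step 1: the prior on $m$.* Let $\mathcal D_l$ be the set of dyadic cubes of side $2^{-l}$ in $\mathcal X$. For $Q\in\mathcal D_l$ with centre $x_Q$, put $z_Q(x)=2^l(x-x_Q)$. Let $\chi$ be smooth, equal to one on $[-\frac12,\frac12]^d$, and supported in $(-1,1)^d$. Let the vectors $(\vartheta_{Q0},\vartheta_Q)\in\mathbb R^{1+d}$ have independent entries with a common smooth density supported in $[-1,1]$. With $\nu=(2d+1)/(d+1)\in(1,2)$, set

$$
m=\pm\frac B2x_1+\sum_{l=0}^kh_l\sum_{Q\in\mathcal D_l}(\vartheta_{Q0}+\vartheta_Q\cdot z_Q)\chi(z_Q),\qquad h_l=\frac{c_2}N2^{(k-l)\nu}.
$$

Level $l$ has $C^s$ norm at most $Ch_l2^{ls}\le Cc_22^{-(k-l)(s-\nu)}$. So A1(a) holds for a small $c_2$, which we now fix. The random part has sup norm at most $Ch_0$. Its $C^1$ norm is at most $C\sum_lh_l2^l\le CN^{\nu/s-1}\to0$.

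Let $(m',\sigma')$ be an independent copy of $(m,\sigma)$. By (2), one plus the $\chi^2$ divergence of the mixture from $P_*^n$ equals $E(1+S/n)^n\le Ee^S$, where

$$
S=\mathcal E\int_{\mathcal X}\int\lambda e^{-\lambda y}g_\sigma(y-m(x))\,g_{\sigma'}(y-m'(x))\,dy\,dx .
$$

It suffices to fix $m'$ and show that $Ee^S\le1+o(1)$ uniformly in $m'$. Let $\mathcal F_l$ be generated by the levels up to $l$ of $m$, with $\mathcal F_{-1}$ trivial.

*Step 2: a variance bound.* Let $\Phi(x,t)=\int H_x(y)g(y-t)dy$, with $g$ and $H_x$ bounded and compactly supported. Let $U\subset Q\in\mathcal D_l$. Condition on all variables except those of $Q$. On $Q$ we then have $m(x)=m_1(x)+t+v\cdot x$, where $m_1$ is fixed and $(t,v)$ has density at most $Ch_l^{-1-d}|Q|$.

As in the usual $L^2$ estimate for the Radon transform, Plancherel's theorem in $t$ and then in $v$ gives

$$
\iint\Big|\int_U\Phi(x,m_1(x)+t+v\cdot x)dx\Big|^2dt\,dv=(2\pi)^{d-1}\int_U\int|\widehat H_x(\xi)|^2\frac{|\hat g(\xi)|^2}{|\xi|^d}\,d\xi\,dx .
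$$

Therefore

$$
E\Big[\Big(\int_U\Phi(x,m(x))dx\Big)^2\Big|\mathcal F_{l-1}\Big]\le Ch_l^{-1-d}|Q||U|\,\sup_x\|H_x\|_2^2\,\sup_\xi\frac{|\hat g(\xi)|^2}{|\xi|^d}.\tag{3}
$$

For $g=g_j$ the last supremum is at most $CN^{-2-d}$, because $|\hat g_j(\xi)|\le CN^{-1}\min(1,|\xi/N|^d)$.

*Step 3: part (b).* Let $\sigma=\sigma'$ be the Rudin–Shapiro signs, for which $|\sum_j\sigma_jz^j|^2\le2N$ on $|z|=1$ (Rudin 1959). For $g=g_\sigma$ the last supremum in (3) is then at most $CN^{-1-d}$. Let $I_U$ be the part of $S$ that comes from $x\in U$. Since $\mathcal E\le Cc_1^2K$, (3) yields

$$
E[I_U^2|\mathcal F_{l-1}]\le Cc_1^4\,2^{-(k-l)}|U|/|Q|,\qquad U\subset Q\in\mathcal D_l.\tag{4}
$$

For $Q\in\mathcal D_l$ define

$$
S_Q=E[I_Q|\mathcal F_l],\qquad V_Q=\sum_{j=l+1}^k\ \sum_{U\in\mathcal D_j,\,U\subset Q}E[I_U^2|\mathcal F_l].
$$

Applying (4) to the children of $Q$ gives

$$
|S_Q|\le Cc_1^2,\qquad 0\le V_Q\le v_l:=Cc_1^4(k-l)2^{-(k-l)}.
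$$

For $l=k$ the first bound follows directly from $|I_Q|\le C\mathcal E/K$.

Put $D=3^d$, $b_k=2D$ and $b_{l-1}=b_l(1+8D^2v_l)$. For small $c_1$, every $b_l$ is at most $4D$. The variables $\xi_Q=S_Q+b_lV_Q$ then satisfy $|\xi_Q|\le1/D$.

Given $\mathcal F_{l-1}$, the variable $\xi_Q$ depends only on the level $l$ variables of $Q$ and of the cubes touching it. So the $\xi_Q$ split into $D$ classes, each consisting of conditionally independent variables. Apply Hölder's inequality across the classes, as in Janson (2004), and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives

$$
\log E\big[e^{\sum_{\mathcal D_l}\xi_Q}\big|\mathcal F_{l-1}\big]\le\sum_{\mathcal D_l}E[\xi_Q+D\xi_Q^2|\mathcal F_{l-1}]\le\sum_{\mathcal D_l}E[S_Q+b_{l-1}(I_Q^2+V_Q)|\mathcal F_{l-1}].
$$

The second step uses $\xi_Q^2\le2S_Q^2+2b_l^2v_lV_Q$ and Jensen's inequality. For $l\ge1$ the right side equals $\sum_{\mathcal D_{l-1}}\xi_Q$. Since $\sum_{\mathcal D_k}\xi_Q=S$, iteration gives

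$$
\log Ee^S\le ES+4D(ES^2+v_0).
$$

This tends to zero, because $ES^2\le C2^{-k}$ by (4).

*Step 4: part (a).* Now let $\sigma$ be uniform and independent of $m$. We have $K=o(N)$ and $\mathcal E^2\le Cc_1^4NK$. Write $S=\sigma^\top A\sigma'$, where

$$
A=\int A(x,m(x))dx,\qquad A_{ij}(x,t)=\mathcal E\int\lambda e^{-\lambda y}g_i(y-t)g_j(y-m'(x))dy .
$$

The $g_j$ have disjoint supports. Hence $A(x,t)$ has operator norm at most $C\mathcal E/N=o(1)$ and Frobenius norm at most $C\mathcal E/\sqrt N$. Replacing $\sigma$ and then $\sigma'$ by standard normal vectors can only increase $Ee^S$. Thus

$$
E[e^S|m]\le\det(I-AA^\top)^{-1/2}\le e^{\|A\|_F^2}.
$$

Since $|m-m'|\le Ch_0$, at most $CN^2h_0$ entries of $A$ can be nonzero. By (3) with $l=0$, each has second moment at most $C\mathcal E^2h_0^{-1-d}N^{-3-d}$. So

$$
E\|A\|_F^2\le C\mathcal E^2N^{-1}(Nh_0)^{-d}\le CK^{1-\nu}\to0.
$$

It remains to show that $e^{\|A\|_F^2}$ is uniformly integrable. Each $g_i$ is $N^{-d}$ times the $d$th derivative of a bounded function supported in the same cell. For $l<k$, $m(x)$ contains a term $h_{l+1}\vartheta_{Q0}$ that is independent of the rest. Integrating by parts $d$ times against its density gives

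$$
\|E[A(x,m(x))|\mathcal F_l]\|_F\le C\mathcal EN^{-1/2}2^{-(k-l)\nu d}.
$$

The same bound holds trivially for $l=k$.

Reveal the variables cube by cube, in order of increasing level. A cube of level $l$ affects a set of $x$ of volume at most $C2^{-ld}$. So the squared bounds on the increments of the Doob martingale of $A$ sum to at most

$$
\frac{C\mathcal E^2}N\sum_{l\le k}2^{-ld}2^{-2(k-l)\nu d}\le\frac{C\mathcal E^2}{NK}\le Cc_1^4 .
$$

If this sum is $b^2$ for a Hilbert space martingale, then the martingale deviates from its mean by $z$ or more with probability at most $2e^{-z^2/2b^2}$ (Pinelis 1994, Theorem 3.5). For small $c_1$, it follows that $Ee^{2\|A\|_F^2}$ is bounded. Hence $Ee^{\|A\|_F^2}\to1$.

Finally, an estimator with error less than $B/3$ at $(1,0,\ldots,0)$ would tell the two priors apart. This gives the stated risk bound. ■

### 3.2 The Rate Above the Threshold

**Theorem 2.** *There is $c>0$ such that, for $\varepsilon_n^0\le\varepsilon\le c$ and large $n$,*

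$$
\inf_{\hat m}\sup_{\Theta(\varepsilon)}\Pr(\|\hat m-m^\circ\|_\infty\ge cr)\ge1/2 .
$$

*The same holds for estimators of $\nabla m$, with $r^{(s-1)/s}$ in place of $r$. Both bounds remain true with $f$ fixed at one known density.*

PROOF. Apply Lemma 1 with $N=1$ and $\alpha=C\varepsilon$, and take $p\equiv1$. Consider $M\asymp r^{-d/s}\ge n^c$ functions $m_i=c_1r\chi((x-x_i)/r^{1/s})$ with disjoint supports in the interior of $\mathcal X$. They satisfy A1(a) for small $c_1$. In sup norm they are separated by order $r$, and their gradients by order $r^{(s-1)/s}$.

By (2), the Kullback–Leibler divergence of each sample law from the one with $m=0$ is at most $Cn\alpha^2\int m_i^2\le Cc_1^2\log n$. By Fano's inequality (see Tsybakov 2009), any rule for choosing $i$ errs with average probability at least $1-(Cc_1^2\log n+\log2)/\log M$. This exceeds $1/2$ for small $c_1$. ■

## 4 Estimation

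We fit the model to a large family of local moments, in the minimum distance spirit of Yatracos (1985). Some of the moments are chosen from the data. For simplicity suppose that there are three independent samples of size $n$, which affects only constants.

### 4.1 Local Moments

Put $\tau=\min(u_0-B,1)/3$. A *region* $U$ is a connected union of at most $\log n$ closed dyadic cubes with a common side $\ell\ge1/n$. There are at most $n^C$ regions, since at most $C^j$ connected unions of $j$ cubes contain a given cube.

Let $\mathcal S(U)$ be the set of functions $m+t$, with $\|m\|_{C^s}\le B$ and $t\in\mathbb R$, whose values on $U$ lie in $[\tau,2u_0]$. For dyadic $w\in[1/n,1]$, let $\mathcal N(U,w)\subset\mathcal S(U)$ be a smallest $w$-net for the sup norm on $U$. For a test function $a$ and $\mu\in\mathcal S(U)$, define

$$
T(a,U,\mu)=\frac1{n|U|}\sum_{i=1}^nI(X_i\in U)\,a(Y_i-\mu(X_i)),
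$$

$$
\zeta(U,w)=\frac{C_0}{\sqrt n}\Big(w^{-d/s}+\frac{\log n}{|U|}\Big)^{1/2},
$$

where $C_0$ is a large constant.

### 4.2 The Test Functions

Let $\mathcal K$ be an even Schwartz function whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Put $\mathcal K_\omega(u)=\omega\mathcal K(\omega u)$ and $\psi_\omega=\mathcal K_{2\omega}-\mathcal K_\omega$. Fix $\gamma\in(0,1/4)$ so small that $r_n(\varepsilon_n^0)\le n^{-3s\gamma}$ for large $n$. Let $\omega_0=n^\gamma$. Frequencies $\omega$ range over $\omega_0,2\omega_0,4\omega_0,\ldots$

The family $\mathcal A$ of test functions has two parts. The first consists of the smoothed indicators

$$
a_{[v]}=\mathcal K_{\omega_0}*I_{[v,1]},\qquad v\in[0,1]\cap n^{-2}\mathbb Z.
$$

For the second part, split $\mathcal S(\mathcal X)$ into a fixed finite number of groups of sup norm diameter at most $\tau$. For each group, each $\omega\le n$ and each $w$, do the following.

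1. For every $\mu\in\mathcal N(\mathcal X,w)$ in the group, use the first sample to compute $Z_\mu(v)=n^{-1}\sum_i\psi_\omega(Y_i-\mu(X_i)-v)$ for $v\in[0,1]$. Set $Z_\mu=0$ elsewhere and $a_\mu=\psi_\omega*Z_\mu/\|Z_\mu\|_2$, with $0/0=0$.
2. Use the second sample to find the $\mu$ that maximizes $T(a_\mu,\mathcal X,\mu)$, and put that $a_\mu$ in $\mathcal A$.

If $f$ is known, the second part is instead $\{\psi_\omega*b_\omega:\omega\le n\}$. Here $b_\omega$ is the restriction of $(\psi_\omega*f)(\cdot+u_0)$ to $[0,1]$, normalized in $L^2$.

### 4.3 The Truncated Regression Function

Fix a sequence in $\Theta$ that is dense for the sup norm on $m$ and the $L^1$ norms on $f$ and $p$. Using the third sample, let $\tilde\theta=(\tilde m,\tilde f,\tilde p)$ be its first member such that

$$
|T(a,U,\mu)-E_{\tilde\theta}T(a,U,\mu)|\le\zeta(U,w)+\|a\|_\infty\zeta(U,w)^2\tag{5}
$$

for all $a\in\mathcal A$, all $U$ and $w$, and all $\mu\in\mathcal N(U,w)$. The expectation treats $a$ as fixed. Set $\hat m=\tilde m-\tilde m(0)$, or $\hat m=0$ if there is no such member.

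## 5 Asymptotic Properties

**Theorem 3.** *There is a constant $C$ such that, if $\varepsilon\ge C\varepsilon_n$, then*

$$
\|\hat m-m^\circ\|_\infty\le Cr\qquad\text{and}\qquad\|\nabla\hat m-\nabla m\|_\infty\le Cr^{(s-1)/s}
$$

*with probability tending to one, uniformly over $\Theta(\varepsilon)$. For the version that uses a known $f$, it suffices that $\varepsilon\ge C\varepsilon_n^0$.*

The proof is in the Appendix. With Theorems 1 and 2, this determines both thresholds, and the rates above them, up to constants.

REMARKS.

1. The estimator does not use $\varepsilon$. For a fixed $f$ satisfying A1(b) with $\mathfrak d(f)>0$, it attains Stone's uniform rates. It needs neither an invertible truncated mean nor a smooth design density.

2. Take $d=1$, $s=2$ and $\beta=1$. The threshold is $n^{-4/11}$ with $f$ unknown and $n^{-2/5}$ with $f$ known. As $\varepsilon$ rises from $cn^{-4/11}$ to $Cn^{-4/11}$, the minimax error with $f$ unknown falls from a constant to order $n^{-6/55}(\log n)^{2/5}$.

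3. If $s>d$, then $\varepsilon_n$ is smaller than the density estimation rate $n^{-\beta/(2\beta+1)}$. As $s\to\infty$ its exponent tends to that of the goodness of fit rate $n^{-2\beta/(4\beta+1)}$, while the exponent of $\varepsilon_n^0$ tends to $-1/2$.

4. Below the threshold, Theorem 1 also rules out learning the sign of any positively weighted average of $\partial m/\partial x_1$, uniformly over $\Theta(\varepsilon)$.

## 6 Extensions and Conclusions

Under A1, the usual nonparametric rates extend toward the exponential case with effective sample size $n\varepsilon^2$. They do so down to the threshold $\varepsilon_n$ and no further.

The obstruction comes from the missing units. If they were recorded as zeros, the densities $f_\sigma$ would give $\Pr(Y>0|x)\propto e^{\lambda m(x)}$. The censored regression formula of Lewbel and Linton for $\nabla m$ would then have a denominator bounded away from zero. For the same reason, our lower bounds need the law of $X$ before truncation to be unknown, although $p$ may be known.

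Several questions remain. The estimator uses the constants in A1 and an exhaustive search, so it establishes attainability only. The densities in Theorem 1 oscillate, and we do not determine the threshold under a shape restriction such as log-concavity. Nor do we treat $s<2$ or $\beta\le1/2$.

## A Appendix

Write $\Delta=\tilde m-m$ and $\operatorname{osc}\Delta=\max\Delta-\min\Delta$. Let $\langle\cdot\rangle_U$ be the Lebesgue average over $U$. Put $f_0=\mathcal K_{\omega_0}*f$ and $f_\omega=\psi_\omega*f$. Then

$$
f=f_0+\sum_\omega f_\omega,\qquad\|f_\omega\|_\infty\le C\omega^{-\beta}.
$$

For a test function $a$, let $R_a(t)=\int a(v)f(v+t)dv$. A tilde marks the corresponding object under $\tilde\theta$.

Every test function, including every candidate $a_\mu$, satisfies $\|a\|_1+\|a\|_2\le C$, and $|a(v)|\le n^{-2}$ for $v\le-\tau$. Those of frequency $\omega$ also satisfy $\|a\|_\infty\le C\sqrt\omega$ and $\|R_a\|_\infty\le C\omega^{-\beta}$. By (1),

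$$
ET(a,U,\mu)=\langle\pi R_a(\mu-m)\rangle_U+O(n^{-2}),\qquad\mu\in\mathcal S(U).\tag{6}
$$

A function $m+t$ or $\tilde m+t$ belongs to $\mathcal S(U)$ if it is within $2\tau$ of $m+u_0$ on $U$. This will hold whenever we need it. The function $R_0(t):=R_{a_{[0]}}(t)=\int_t^{t+1}f_0$ is at least $c$ for $|t-u_0|\le2\tau$. Also $|R_0'|,|\tilde R_0'|\le C$ everywhere.

We use two facts about a function $G$, real or Hilbert space valued, that is bounded by $C$ and has spectrum in $\omega\le|\xi|\le4\omega$. Put $h=\omega_0^{-1/(2s)}$ and $W(t)=(1+|t|/h)^q$, where $q$ is fixed so that $W(\sqrt h)\ge n^2$. Note that $W(t+t')\le W(t)W(t')$.

**(P1)** If $\|G(t_1)\|\ge1/n$, there is $t_*$ within $\sqrt h$ of $t_1$ such that $\|G(t_*)\|\ge\|G(t_1)\|$ and $\|G(t)\|\le\|G(t_*)\|W(t-t_*)$ for all $t$. To see this, maximize $\|G(t)\|/W(t-t_1)$.

**(P2)** If $\|G(t)\|\le MW(t-t_*)$ for all $t$, then $\|G^{(j)}(t)\|\le C\omega^jMW(t-t_*)$ for $j=1,2$. The same bound with $j=-1$ holds for one antiderivative. Indeed, each of these functions is $\omega^j$ times the convolution of $G$ with a fixed Schwartz kernel rescaled to width $1/\omega\le h$.

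### A.1 Main Result

We state five lemmas and then deduce Theorem 3.

**Lemma 2.** *With probability tending to one, $\tilde\theta$ exists and the following holds. Let $a=a'-za_{[0]}$, where $a'\in\mathcal A$, $|z|\le C$ and $\|a'\|_\infty\zeta(U,w)\le C$. Then for all $\mu\in\mathcal S(U)$,*

$$
\big|\langle\pi R_a(\mu-m)\rangle_U-\langle\tilde\pi\tilde R_a(\mu-\tilde m)\rangle_U\big|\le C[\zeta(U,w)+w\Lambda].\tag{7}
$$

*Here $\Lambda$ bounds $|R_a'|$ within $w$ of $(\mu-m)(U)$ and $|\tilde R_a'|$ within $w$ of $(\mu-\tilde m)(U)$.*

We work on this event. A *crossing of slope $\sigma$ and width $h_1=o(1)$* is a function $a=a'-za_{[0]}$ with $a'\in\mathcal A$, $|z|\le C$ and $\|a'\|_\infty\sigma h_1\le C$, together with a zero $t_0$ of $R_a$. We require that $|t_0-u_0|\le\tau+o(1)$ and

$$
\sigma\le|R_a'(t)|\le C\sigma,\qquad|\tilde R_a'(t-\Delta(0))|\le C\sigma\qquad\text{for }|t-t_0|\le h_1 .
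$$

**Lemma 3.** *Suppose that there is such a crossing, and let $\ell\ge n^{-1/s}$ be dyadic with*

$$
\ell\|\nabla\Delta\|_\infty+\ell^s=o(h_1),\qquad\Big(\frac{\log n}{n\ell^d}\Big)^{1/2}\le C\sigma\ell^s.\tag{8}
$$

*Then $\operatorname{osc}\Delta\le C\ell^s$.*

**Lemma 4.** *If $\varepsilon\ge\varepsilon_n^0$ and $\mathfrak d(f_0)\ge\varepsilon/2$, there is a crossing with $\sigma\ge c\varepsilon$ and $h_1\asymp\omega_0^{-2}$.*

Put $e_\omega=\|f_\omega\|_{L^2(J)}$. If $f$ is unknown, let $\kappa'=\kappa$ and $M_0=\min\{e_\omega,e_\omega^2\sqrt{n/\omega}\}$. If $f$ is known, let $\kappa'=\kappa_0$ and $M_0=e_\omega$. Let $\Gamma=ne_\omega^2/\omega^{\kappa'}$. Since $\kappa\ge d/s$ and $2\kappa-1\ge d/s$, in both cases

$$
nM_0^2\ge\Gamma\omega^{d/s}\qquad\text{if }\Gamma\ge1.\tag{9}
$$

In the next two lemmas, $\omega\le Cn^{1/(2\beta+\kappa_0)}$ and $\Gamma$ exceeds a sufficiently large constant.

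**Lemma 5.** *With probability tending to one, there are $a\in\mathcal A$ of frequency $\omega$ and $t_*$ with $|t_*-u_0|\le\tau+o(1)$ such that*

$$
M:=|R_a(t_*)|\ge cM_0,\qquad|R_a(t)|\le MW(t-t_*)\quad\text{for all }t.
$$

**Lemma 6.** *On the events of Lemmas 2 and 5:*

*(a) $\|\nabla\Delta\|_\infty\le C(\omega^{-1/s}\log n)^{s-1}$.*

*(b) If $d\ge2$, then $\operatorname{osc}\Delta\le C(\log n)^s/\omega$.*

*(c) There is a crossing with $\sigma\asymp\omega M$ and $h_1\asymp1/\omega$.*

PROOF OF THEOREM 3. It suffices to show that $\operatorname{osc}\Delta\le Cr$. The gradient bound then follows from Taylor expansion on cubes of side $r^{1/s}$ and Markov's inequality for polynomials. Note that the second condition in (8) holds whenever $\ell^s\asymp r$ and $\sigma\ge c\varepsilon$.

If $\mathfrak d(f_0)\ge\varepsilon/2$, apply Lemmas 4 and 3 with $\ell^s\asymp r$. The first condition in (8) holds because $\ell\le C\omega_0^{-3}$.

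Otherwise $\sum_\omega e_\omega\ge\varepsilon/2$. Frequencies above $N=(C/\varepsilon)^{1/\beta}$ contribute at most $\varepsilon/4$. The weights $\max\{1/\log n,(\omega/N)^{\kappa'/2}\}$ have a bounded sum over $\omega\le N$. Hence some $\omega\le N$ satisfies

$$
e_\omega\ge c\varepsilon/\log n,\qquad\Gamma\ge cn\varepsilon^2N^{-\kappa'}\ge cn\varepsilon^{2+\kappa'/\beta}.
$$

The last quantity is as large as we wish if the constant in the theorem is large. So Lemmas 5 and 6 apply. We also have

$$
ne_\omega^2\ge cr^{-2-d/s}/\log n.\tag{10}
$$

Suppose first that $\Gamma\le(\log n)^{1+sd+2s^2}$. By (10),

$$
1/\omega\le r^{(2+d/s)/\kappa'}(\log n)^C.
$$

The exponent of $r$ exceeds one, so Lemma 6(b) suffices when $d\ge2$. When $d=1$ the exponent exceeds two, and Lemma 6(a) suffices because $(s-1)/s\ge1/2$.

For larger $\Gamma$, use Lemma 6(c) and Lemma 3 with

$$
\ell\asymp\min\{r^{1/s},\ \omega^{-1/s}(\log n)^{-s}\}.
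$$

Lemma 6(a) gives the first condition in (8). If the minimum is its second entry, the second condition follows from (9) and the size of $\Gamma$. If it is the first entry, then $\omega\le1/r\le ne_\omega^2$ by (10). In that case $M_0=e_\omega$ and $\sigma\ge c\omega\varepsilon/\log n\ge\varepsilon$, so the second condition holds again. Thus $\operatorname{osc}\Delta\le C\ell^s\le Cr$. ■

### A.2 Proofs of Lemmas

PROOF OF LEMMA 2. We first show that

$$
\log\#\mathcal N(U,w)\le C(|U|w^{-d/s}+\log n).\tag{11}
$$

At the centre of each cube of $U$, round the derivatives of order $i<s$ to multiples of $\ell^{s-i}$. There are at most $n^C$ outcomes for the first cube. By Taylor's theorem there are at most $C$ for a cube that touches one already treated. This makes at most $n^C$ outcomes in all.

On each cube, subtract the rounded Taylor polynomial and rescale to the unit cube. The result lies in a $C^s$ ball of radius $C\ell^s$. The logarithm of the $w$-covering number of that ball is at most $C(\ell^s/w)^{d/s}$ (Kolmogorov and Tikhomirov 1959, whose argument this is). This proves (11).

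Condition on the first two samples. Each $T$ has variance at most $C/(n|U|)$, and its summands are bounded by $\|a\|_\infty/(n|U|)$. There are at most $n^C$ triples $(a,U,w)$. By Bernstein's inequality and (11), for large $C_0$ the true $\theta$ satisfies all the inequalities (5) with half the tolerance, with probability tending to one. These finitely many expectations are continuous in $\theta$, so $\tilde\theta$ then exists.

Subtracting the inequalities for $\theta$ and $\tilde\theta$ and using (6) gives (7) on the net. (If $\zeta>1$, then (7) is trivial.) Passing to a general $\mu$ costs at most $Cw\Lambda$. ■

PROOF OF LEMMA 3. Use the cubes of side $\ell$ and $w\asymp\ell^s$, so that $\zeta\le C\sigma\ell^s$. On each cube $\Delta$ varies by $o(h_1)$. Let $Q_0$ be the cube at the origin. By the intermediate value theorem, there is $t_1=t_0+o(h_1)$ such that $F=t_1+\Delta-\Delta(0)$ satisfies $\langle\pi R_a(F)\rangle_{Q_0}=0$.

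Call a cube $Q$ good if $|F-t_0|\le h_1/2$ on it. For a good cube, (7) with $\mu=\tilde m+t_1-\Delta(0)$ gives

$$
\big|\langle\pi R_a(F)\rangle_Q-\langle\tilde\pi\rangle_Q\tilde R_a(t_1-\Delta(0))\big|\le C\sigma\ell^s .
$$

The cube $Q_0$ is good, so $|\tilde R_a(t_1-\Delta(0))|\le C\sigma\ell^s$. Hence every good cube contains a point where $|R_a(F)|\le C\sigma\ell^s$, and so $|F-t_0|\le C\ell^s=o(h_1)$ there. Its neighbours are then good. Thus every cube contains such a point.

On a block of $j^d$ cubes, $F-t_0$ is within $C(j\ell)^s$ of a polynomial $P$ of degree less than $s$. By Markov's inequality, $P$ varies over one cube by at most $(C/j)\max|P|$, where the maximum is over the block. For a large fixed $j$ this gives $\max|P|\le C\ell^s$, and the lemma follows. ■

PROOF OF LEMMA 4. Put $\rho_v(t)=R_0(t)^{-1}\int_{t+v}^{t+1}f_0$ and $\lambda_0=-R_0'(u_0)/R_0(u_0)$, which is bounded. Then

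$$
R_0(u_0)\rho_v'(u_0)=f_0(u_0+1)-f_0(u_0+v)+\lambda_0\int_v^1f_0(u_0+u)du .
$$

The right side would vanish for all $v$ if $f_0(u_0+v)$ were $f_0(u_0+1)e^{\lambda_0(1-v)}$. Gronwall's inequality therefore gives

$$
\varepsilon/2\le\mathfrak d(f_0)\le C\sup_v|\rho_v'(u_0)|.
$$

The function $v\mapsto\rho_v'(u_0)$ has Lipschitz constant at most $C\omega_0$, and $\varepsilon\ge n^{-1/2}$. So some $v$ on the grid has $|\rho_v'(u_0)|\ge c\varepsilon$. Write $\rho=\rho_v$.

Let $h_2=\omega_0^{-2}$ and $I_j=[u_0-jh_2,u_0+jh_2]$. Suppose that $|F^{(i)}|\le C_i\omega_0^{i+1}$ on $I_3$ for all $i$. Taylor expansion to a large fixed order, and the equivalence of norms on polynomials, give

$$
\sup_{I_3}(|F|+h_2|F'|)\le C\big(\sup_{I_1}|F|+n^{-2}\big).\tag{12}
$$

Let $\sigma_0=\max_{I_1}|\rho'|\in[c\varepsilon,C]$ be attained at $t_0$. Take $a=a_{[v]}-\rho(t_0)a_{[0]}$, so that $R_a=R_0(\rho-\rho(t_0))$. By (12) with $F=\rho'$, we have $|R_a|\le C\sigma_0h_2$ and $|R_a'|\le C\sigma_0$ on $I_3$. We also have $|R_a'|\ge c\sigma_0$ within $ch_2$ of $t_0$.

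It remains to bound $\tilde R_a'$. Let $\tilde M=\max_{I_1}|\tilde R_a(\cdot-\Delta(0))|$. Apply (7) on the cube at the origin of side $\asymp r^{1/s}=o(h_2)$, with $w\asymp r$ and $\mu=\tilde m+t-\Delta(0)$ for $t\in I_1$. Here $\zeta\le C\varepsilon r$. Using (12) to bound $\Lambda$, we get

$$
\tilde M\le C\big[\sigma_0h_2+\sigma_0r+r(\tilde M+n^{-2})/h_2\big].
$$

Hence $\tilde M\le C\sigma_0h_2$. Now (12) gives $|\tilde R_a'(\cdot-\Delta(0))|\le C\sigma_0$ on $I_3$. ■

PROOF OF LEMMA 5. By (P1), it suffices to find $a$ and $t_1$ with $|t_1-u_0|\le\tau+o(1)$ and $|R_a(t_1)|\ge cM_0$. For known $f$, the function $a=\psi_\omega*b_\omega$ has $R_a(u_0)=e_\omega$.

For unknown $f$, apply (P1) at $u_0$ to $G(t)=f_\omega(\cdot+t)\in L^2[0,1]$, and call the resulting point $t_2$. Take $w\asymp\eta/\omega$ and $\mu\in\mathcal N(\mathcal X,w)$ within $w$ of $m+t_2$. As in (6),

$$
z:=EZ_\mu=\langle\pi G(\mu-m)\rangle_{\mathcal X}+O(n^{-2}).
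$$

By (P2), $\|z\|_2\ge ce_\omega$ for a small fixed $\eta$.

Write $Z_\mu-z=n^{-1}\sum_i\xi_i$, and let $(\cdot,\cdot)$ be the inner product of $L^2[0,1]$. We have $\|\xi_i\|_2^2\le C\omega$, and $E(b,\xi_i)^2\le C\|b\|_2^2$ for each fixed $b$. The diagonal part of $\|Z_\mu-z\|_2^2$ is therefore at most $C\omega/n$. The rest has second moment at most $C\omega/n^2$.

Both $\omega$ and $n\|z\|_2^2$ tend to infinity. By Chebyshev's inequality, with probability tending to one,

$$
(Z_\mu,z)\ge\|z\|_2^2/2,\qquad\|Z_\mu\|_2\le\|z\|_2+C\sqrt{\omega/n}.
$$

Given the first sample, $T(a_\mu,\mathcal X,\mu)$ then has mean $(Z_\mu,z)/\|Z_\mu\|_2\ge cM_0$.

By (9), $\zeta=\zeta(\mathcal X,w)\le CM_0/\sqrt\Gamma$. Also $\sqrt\omega\,\zeta\le C\omega^{1/2-\beta}\to0$. By Bernstein's inequality and (11), the second sample statistics for the group of $\mu$ are all within $2\zeta$ of their means, with probability tending to one. For large $\Gamma$, the maximizer $\mu'$ therefore has mean at least $cM_0$. Since $|\mu'-m-u_0|\le\tau+o(1)$, equation (6) supplies $t_1$. ■

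PROOF OF LEMMA 6. Write $R=R_a$ and $W_*(t)=W(t-t_*)$.

*Step 1: the fit keeps $|R|$ near its peak.* Take a bounded number of regions, each of volume at least $c\omega^{-d/s}\log n$. Suppose that $|\Delta-\delta|=o(h)$ on all of them, for one number $\delta$. Let $\langle\cdot\rangle$ be the mean of the averages over these regions. Call $x$ *low for $t$* if

$$
|R(t+\Delta(x)-\delta)|\le MW_*(t)/2 .
$$

We claim that, for any small $\eta>0$ and large enough $\Gamma$, there is a $t$ for which the low points have proportion at most $C\eta$ under $\langle\cdot\rangle$.

Take $w\asymp\eta/\omega$. By (9), $\zeta\le\eta M$ on each region for large $\Gamma$, and then $\|a\|_\infty\zeta\le C$. So (7) holds on each region and hence for $\langle\cdot\rangle$. Put

$$
\tilde M=\sup_t\frac{|\tilde R(t-\delta)|}{W_*(t)},\qquad H=\sup_t\frac{\langle\pi|R(t+\Delta-\delta)|\rangle}{W_*(t)}\le CM .
$$

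For $|t-t_*|\le\sqrt h$, use (7) with $\mu=\tilde m+t-\delta$, bounding $\Lambda$ by (P2). For other $t$, use $W_*(t)\ge n^2$. Together these give

$$
\langle\tilde\pi\rangle\tilde M\le H+C\eta(M+\tilde M).
$$

In particular,

$$
\tilde M\le CM.\tag{13}
$$

Next, (7) with $\mu=m+t_*$ gives

$$
\langle\pi\rangle M\le(1+o(1))\langle\tilde\pi\rangle\tilde M+C\eta M.
$$

Therefore $H\ge(1-C\eta)\langle\pi\rangle M$. But $|R(t+\Delta-\delta)|\le(1+o(1))MW_*(t)$ pointwise, and $\pi$ is bounded above and below. The claim follows.

*Step 2: steep cubes have many low points.* Within $h$ of any $t$, (P2) bounds an antiderivative of $R$ by $CMW_*(t)/\omega$, and $|R'|$ by $C\omega MW_*(t)$. By the mean value theorem there are constants $C_3,c_3$ with the following property. Every interval of length $C_3/\omega$ in this range contains an interval of length $c_3/\omega$ on which $|R|\le MW_*(t)/2$. Call such an interval a gap for $t$.

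Let $Q$ have side $\ell\in[\omega^{-1/s},C\omega^{-1/s}\log n]$. Call $Q$ steep if

$$
g:=\max_i\sup_Q|\partial_i\Delta|\ge C_4\ell^{s-1},
$$

where $C_4$ is large. On $Q$, $\partial_i\Delta$ is within $C\ell^{s-1}$ of a polynomial of bounded degree. So by Markov's inequality, a steep cube contains a cube of side $c\ell$ on which $g/2\le|\partial_i\Delta|\le g$ for some $i$.

Along each segment that crosses the smaller cube in direction $i$, the function $\Delta$ is monotone. Its range has length at least $cC_4\ell^s/2\ge C_3/\omega$. Hence, for every $t$, a fixed proportion of a steep cube is low.

Apply Step 1, with $\eta$ small, to any single cube of side $\asymp\omega^{-1/s}\log n$. That cube cannot be steep. This proves (a).

*Step 3: no slips.* Let $d\ge2$. Take a dyadic $\ell\in[\omega^{-1/s},2\omega^{-1/s}]$ and put $\alpha_0=C\ell\log n$. Let $x^-$ and $x^+$ minimize and maximize $\Delta$. Choose $x^0\in\mathcal X$ at distance at least $1/2$ from the line through them. Define

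$$
x(\alpha,\alpha')=(1-\alpha)[(1-\alpha')x^-+\alpha'x^+]+\alpha x^0,\qquad(\alpha,\alpha')\in[0,\alpha_0]\times[0,1].
$$

By (a), $\Delta$ is within $C(\log n)^s/\omega$ of its minimum on the edge $\alpha'=0$. It is equally close to its maximum on the edge $\alpha'=1$. Suppose that (b) fails with a large constant. Then some interval $[\delta,\delta+C_3/\omega]$ lies strictly between the values on these two edges.

If a continuous function on a rectangle is negative on one edge and positive on the opposite edge, its zero set has a connected subset joining the other two edges. This classical fact is a special case of Browder (1960). So each level $v\in[\delta,\delta+C_3/\omega]$ is attained by $\Delta$ on a connected set of diameter at least $\alpha_0/2$. Consequently there is a region $U_v$, made of $\lfloor\log n\rfloor$ cubes of side $\ell$, in which every cube meets $\{\Delta=v\}$.

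Let $v$ run over a grid of mesh $c_3/(4\omega)$ in this interval. This gives a bounded number of regions, to which Step 1 applies. For any $t$, one of the points $t+v-\delta$ lies in the middle half of a gap for $t$. Consider a cube of the corresponding $U_v$.

If the cube is steep, a fixed proportion of it is low by Step 2. If not, then $|\nabla\Delta|\le C/(\omega\ell)$ on it. So $|\Delta-v|\le c_3/(4\omega)$ on a fixed proportion of it, and those points are low.

Thus a fixed proportion of all points is low for every $t$. This contradicts Step 1 for small $\eta$, and proves (b).

*Step 4: the crossing.* There is a gap for $t_*$ within $C_3/\omega$ of $t_*$. So $|R'(t_0)|\ge c\omega M$ at some $t_0$ in between. By (P2), $|R'|\asymp\omega M$ within $c/\omega$ of $t_0$.

Apply (13) to the cube at the origin of side $\asymp\omega^{-1/s}\log n$, with $\delta=\Delta(0)$. With (P2), it gives $|\tilde R'(t-\Delta(0))|\le C\omega M$ on the same interval.

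Now subtract $za_{[0]}$ from $a$, where $z=R(t_0)/R_0(t_0)=O(M)$. This creates a zero at $t_0$ and changes both derivatives by $O(M)=o(\omega M)$. Finally, $\|a\|_\infty M\le C\omega^{1/2-\beta}\le C$. This proves (c). ■
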